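# A Short Proof of the Minimax Rate for Localizing a Bicluster

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the problem of locating a block of elevated entries in a large Gaussian matrix. Kolar, Balakrishnan, Rinaldo and Singh determined, up to a constant factor, the signal strength at which this becomes possible. We give a short, self-contained proof of their theorem, including its finite-sample constants.

1. We obtain the lower bound from the pigeonhole principle and the inequality $\log z\le z-1$, with no appeal to a multiple testing theorem.
2. We obtain the upper bound from the inequality $2xy\le x^2+y^2$. It factors the union bound into a row sum and a column sum, and the binomial theorem bounds each factor.
3. The same proof removes two hypotheses from the upper bound and halves its bound on the error probability.

## 1 Introduction

In biclustering one looks for a set of rows and a set of columns on which a noisy data matrix is unusually large. We work in the model of Kolar et al. [10], where the observation is

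$$\mathbf A=\frac{\beta}{\sqrt{k_1k_2}}\,\mathbf 1_{K_1}\mathbf 1_{K_2}'+\boldsymbol\Delta\ \in\mathbb R^{n_1\times n_2}. \tag{1}$$

The entries of $\boldsymbol\Delta$ are independent $\mathcal N(0,\sigma^2)$ variables, and $\beta>0$ is the signal strength. The sets $K_i\subset[n_i]$ have known sizes $1\le k_i<n_i$, and the task is to recover them exactly. We write $\mathbb P_\theta$ for the law of $\mathbf A$ under $\theta=(\beta,K_1,K_2)$, and $\Theta(\beta_0,k_1,k_2)$ for the set of such parameters with $\beta\ge\beta_0$. Let

$$m_i=n_i-k_i,\qquad r_i=\max(k_i,m_i),\qquad R=\max(k_1\log r_1,\ k_2\log r_2). \tag{2}$$

When $k_i\le n_i/2$, we simply have $r_i=n_i-k_i$.

The main result of [10], given there as Theorems 1 and 2, is that the minimax signal strength for a sparse bicluster is of order $\sigma\sqrt R$. We prove both halves for all bicluster sizes. The analysis of computationally tractable procedures in [10] is a separate matter and is not treated here. The table compares the two proofs.

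| | Proof in [10] | This paper |
|---|---|---|
| Families of hypotheses in the lower bound | Three | One |
| Testing theorem imported | Theorem 2.5 of [14] | None |
| Union bound | Split into three sums | One product |
| Bounding the sums | Locate each largest term | Binomial theorem |
| Conditions for the upper bound | $\beta\ge4\sigma\sqrt R$, a mixed row–column condition, and $k_i\le n_i/2$ | $\beta\ge4\sigma\sqrt R$ |

### 1.1 Related work

The closest argument to ours is the original one in [10]. From it we keep the scan estimator, the union bound over competing blocks, and the idea of moving a single row to prove the lower bound.

Later papers sharpen or generalize the result. Butucea, Ingster and Suslina [3] find the exact asymptotic threshold when $k_i\to\infty$ and $k_i/n_i\to0$. Their upper bound separates small from large overlaps and controls three terms in each case. Hajek, Wu and Xu [8] give sharp asymptotic conditions in the symmetric model. Chen and Xu [5] and Cai, Liang and Rakhlin [4] allow several blocks and work up to absolute constants. Liu and Arias-Castro [11] handle unknown sizes, and Luo and Zhang [12] treat tensors. The recent papers [7, 9] study the different problem of detecting whether a block is present. Our aim is to simplify the proof of the explicit finite-sample statement of [10].

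The change of measure in our lower bound is classical. It is the easy direction of the variational formula for the Kullback–Leibler divergence, which underlies the versions of Fano's inequality due to Birgé [2] and Massart [13]. Short derivations of such inequalities with a freely chosen reference measure appear in [1, 6]. Bounding a product of overlaps by their squares is likewise a familiar step in moment calculations. We have not seen it used to factor the exact recovery bound, and that use is the main simplification here.

Section 2 states the lower bound. Section 3 states the upper bound and recovers the theorem of [10] in its original form. Section 4 notes two extensions, and the Appendix contains the complete proofs.

## 2 Lower bound

We begin with the signal strengths at which every procedure fails.

**Theorem 1.** *Let $\alpha>0$ and $0<\beta\le\sigma\sqrt{2\alpha R}$. For every measurable map $\Phi:\mathbb R^{n_1\times n_2}\to2^{[n_1]}\times2^{[n_2]}$, there is a parameter $\theta=(\beta,K_1,K_2)$ such that*

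$$\mathbb P_\theta[\Phi(\mathbf A)=(K_1,K_2)]\le2\alpha+\frac1{1+\sqrt{\min(r_1,r_2)}}. \tag{3}$$

The idea is to run $\Phi$ on a block with one row missing. There are many ways to complete the block, so $\Phi$ rarely outputs one of the completions. Restoring that one row changes the law of the data too little to make this output likely. If the block occupies more than half of the rows, we start from a block with one row too many.

## 3 Minimax optimal combinatorial procedure

For $I\subset[n_1]$ and $J\subset[n_2]$, let $\mathcal S(I,J)$ be the sum of the entries of $\mathbf A$ over $I\times J$. The scan estimator, with ties broken arbitrarily, is

$$\Psi(\mathbf A)=\operatorname*{argmax}_{|I|=k_1,\ |J|=k_2}\mathcal S(I,J). \tag{4}$$

**Theorem 2.** *For every $\theta=(\beta,K_1,K_2)$ with $\beta\ge4\sigma\sqrt R$,*

$$\mathbb P_\theta[\Psi(\mathbf A)\ne(K_1,K_2)]\le\frac1{r_1}+\frac1{r_2}. \tag{5}$$

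Consider a competing block that contains a fraction $x$ of the true rows and a fraction $y$ of the true columns. Its chance of beating the true block decays exponentially in $1-xy$, so the product $xy$ is all that couples rows to columns.

The proof in [10] uses $xy\le(x+y)/2$. This discards half of the exponent when only rows or only columns are wrong, and those two cases are estimated separately. We use $xy\le(x^2+y^2)/2$. The loss is now $(x-y)^2/2$, which is of second order near the true block, and one estimate covers every competitor.

The two theorems contain the original statements.

**Corollary 3** (Theorems 1 and 2 of [10]).

*(a) Suppose that $\alpha\in(0,\frac18)$ and $M=\min(m_1,m_2)\ge2$, and put*

$$\beta_{\min}=\sigma\sqrt\alpha\,\max\left(\sqrt{k_1\log m_1},\ \sqrt{k_2\log m_2},\ \sqrt{\frac{k_1k_2\log(m_1m_2)}{k_1+k_2-1}}\right).$$

*Whenever $\beta_0\le\beta_{\min}$,*

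$$\inf_\Phi\sup_{\theta\in\Theta(\beta_0,k_1,k_2)}\mathbb P_\theta[\Phi(\mathbf A)\ne(K_1,K_2)]\ge\frac{\sqrt M}{1+\sqrt M}\left(1-2\alpha-\frac{2\alpha}{\log M}\right). \tag{6}$$

*(b) Suppose that $k_1\le n_1/2$, $k_2\le n_2/2$ and*

$$\beta\ge4\sigma\max\left(\sqrt{k_1\log m_1},\ \sqrt{k_2\log m_2},\ \sqrt{\frac{2k_1k_2\log(m_1m_2)}{k_1+k_2}}\right).$$

*Then $\Psi$ errs with probability at most $2(m_1^{-1}+m_2^{-1})$ at every point of $\Theta(\beta,k_1,k_2)$.*

The condition $M\ge2$ only ensures that (6) is defined. In [10], the last term of $\beta_{\min}$ is printed with $n_2-k_1$ in place of $m_2$. This appears to be a misprint, and our proof covers both readings. Also, the testing theorem cited in [10] has $\sqrt{2\alpha/\log M}$ where (6) has $2\alpha/\log M$. We prove the stronger form (6), as stated in [10].

## 4 Discussion

Because the proof of Theorem 2 treats one axis at a time, it extends to arrays of any order $p\ge2$. The overlap fractions satisfy $x_1\cdots x_p\le\frac1p\sum_i x_i^p\le\frac1p\sum_i x_i^2$. The same argument therefore bounds the error by $\sum_i1/r_i$ once $\beta^2\ge8p\sigma^2\max_ik_i\log r_i$. Splitting the union bound according to which axes are wrong would instead produce $2^p-1$ sums.

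The upper bound uses normality only in one tail estimate. For independent noise with $\mathbb Ee^{\lambda\Delta_{ij}}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$, Chernoff's bound gives that estimate without its factor $\frac12$. Corollary 3(b) thus holds unchanged for such noise.

We have not tried to reach the sharp asymptotic constants, for which we refer to [3].

## 5 Appendix: Proofs of the main results

Dividing $\mathbf A$ by $\sigma$, we take $\sigma=1$. Write $\mu=\beta/\sqrt{k_1k_2}$.

### 5.1 Proof of Theorem 1

By symmetry, assume $R=k_1\log r_1$. Since $\beta>0$, we have $R>0$, so $t:=\sqrt{r_1}>1$.

Fix $K_2$. Fix also a set $I_0$ of $k_1-1$ rows if $k_1\le n_1/2$, and of $k_1+1$ rows otherwise. Let $\mathbb Q$ be the law of $\mu\mathbf 1_{I_0}\mathbf 1_{K_2}'+\boldsymbol\Delta$. Exactly $r_1+1$ sets of size $k_1$ differ from $I_0$ in a single element. By the pigeonhole principle, one of them, $K_1$, satisfies

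$$\mathbb Q(E)\le\frac1{t^2+1},\qquad\text{where } E=\{\Phi(\mathbf A)=(K_1,K_2)\}.$$

Let $\theta=(\beta,K_1,K_2)$ and $L=d\mathbb P_\theta/d\mathbb Q$. The means of these two Gaussian laws differ in $k_2$ entries, by $\mu$ in each. Hence

$$\mathbb E_\theta\log L=\frac{k_2\mu^2}2=\frac{\beta^2}{2k_1}\le2\alpha\log t.$$

Apply $\log z\le z-1$ to $z=t^{\mathbf 1_E}/L$ and take expectations under $\mathbb P_\theta$:

$$(\mathbb P_\theta(E)-2\alpha)\log t\ \le\ \mathbb E_{\mathbb Q}\,t^{\mathbf 1_E}-1\ =\ (t-1)\,\mathbb Q(E)\ \le\ \frac{t-1}{t^2+1}\ \le\ \frac{\log t}{1+t}.$$

The last step is $\frac{t^2-1}{t^2+1}=\tanh(\log t)\le\log t$. Dividing by $\log t$ gives (3). $\square$

### 5.2 Proof of Theorem 2

Take a competitor $(I,J)\ne(K_1,K_2)$, and put $x=|I\cap K_1|/k_1$ and $y=|J\cap K_2|/k_2$. It exchanges $d=k_1k_2(1-xy)$ signal entries for $d$ pure noise entries, so $\mathcal S(K_1,K_2)-\mathcal S(I,J)\sim\mathcal N(\mu d,2d)$.

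We use the tail bound $\mathbb P[\mathcal N(0,1)\ge z]\le\frac12e^{-z^2/2}$ for $z\ge0$, followed by $2(1-xy)\ge(1-x^2)+(1-y^2)$ and $\beta^2\ge16k_i\log r_i$. This gives

$$\mathbb P_\theta[\mathcal S(I,J)\ge\mathcal S(K_1,K_2)]\ \le\ \tfrac12e^{-\beta^2(1-xy)/4}\ \le\ \tfrac12\,\underbrace{r_1^{-2k_1(1-x^2)}}_{w_1(I)}\ \underbrace{r_2^{-2k_2(1-y^2)}}_{w_2(J)}. \tag{7}$$

We now sum one factor, dropping its subscript. There are $\binom ma\binom kb$ sets with $a$ wrong elements and $b=k-a$ correct ones. For these sets $x=b/k$. Since $\max(a,b)\ge k/2$ and $k\le r$,

$$2k(1-x^2)=2a+\frac{2ab}k\ge2a+\min(a,b),\qquad\binom kb=\binom ka\le r^{\min(a,b)}.$$

The terms in $\min(a,b)$ cancel, and because $m\le r$,

$$\sum_Iw(I)\ \le\ \sum_{a=0}^m\binom ma r^{-2a}\ =\ (1+r^{-2})^m\ \le\ e^{1/r}. \tag{8}$$

Let $s=1/r_1+1/r_2$. We may assume $s\le1$, since otherwise (5) is trivial. The true pair has weight $w_1(K_1)w_2(K_2)=1$, so summing (7) over all other pairs gives

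$$\mathbb P_\theta[\Psi(\mathbf A)\ne(K_1,K_2)]\ \le\ \frac12\Big(\sum_Iw_1(I)\sum_Jw_2(J)-1\Big)\ \le\ \frac{e^s-1}2\ \le\ s.\qquad\square$$

### 5.3 Proof of Corollary 3

In part (b) we have $r_i=m_i$, so Theorem 2 applies directly.

For part (a), note that $k_i\log m_i\le R$ and

$$k_1k_2\log(m_1m_2)\le(k_1+k_2)R\le2(k_1+k_2-1)R. \tag{9}$$

Thus $0<\beta_{\min}\le\sqrt{2\alpha R}$. Every parameter with $\beta=\beta_{\min}$ lies in $\Theta(\beta_0,k_1,k_2)$, and $r_1,r_2\ge M$. By Theorem 1, the left side of (6) is at least

$$\frac{\sqrt M}{1+\sqrt M}-2\alpha=\frac{\sqrt M}{1+\sqrt M}\left(1-2\alpha-\frac{2\alpha}{\sqrt M}\right).$$

Since $\log M\le\sqrt M$, this proves (6).

Finally, suppose $m_2$ is replaced by $n_2-k_1$ in the last term of $\beta_{\min}$, as printed in [10]. If $k_2=1$, the left side of (9) does not increase. If $k_2\ge2$, then $n_2-k_1\le2r_2-1\le r_2^2$, so that side is at most $(2k_1+k_2)R\le2(k_1+k_2-1)R$. The rest of the proof is unchanged. $\square$
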